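# Minimax Rates for Learning From Imperfect Instructors Without a Common Clock

Claude

*Autonomous unpublished manuscript*

***Abstract*— A new sensor can learn its measurement model from the noisy labels of other sensors if each label is attached to the right measurement. This paper finds the optimal rates when labels are lost independently at a known rate and the rest arrive in order, without time stamps. The states are i.i.d., the instructors' statistics are known, and the measurement densities are $\beta$-Hölder on $[0,1]^d$. For one full-rank instructor of skill $\lambda\ge n^{-1/5}$ and class separation $\Delta$ below a constant, the minimax $L^1$ risk has order $n^{-\alpha}+\min\{\Delta,(n\lambda^4\Delta^2)^{-\alpha}\}$, where $\alpha=\beta/(2\beta+d)$. For a fixed set of instructors with mutually independent labels, the worst-case risk has order $n^{-\beta/(4\beta+d)}$, $(\log n)^{-1/2}$, or $1$, according to whether the labels of one, two, or more instructors must be read jointly. All upper and lower bounds match up to constants. The estimators use exhaustive search.**

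***Index Terms*— Deletion channel, density estimation, label noise, minimax rate, synchronization.**

## I. Introduction

A sensor that joins a network must learn how its measurements depend on the monitored state. Virani, Phoha, and Ray [1] showed that this sensor, the *student*, can learn from the noisy labels of existing sensors, the *instructors*. The densities conditioned on the labels are known mixtures of the true densities, and a rank condition allows these mixtures to be inverted.

Their framework lets an instructor skip instants, but the student is always told which instants were skipped. This paper removes that information and determines what the loss costs.

### A. Motivation

Suppose that a camera labels the vehicles passing a new geophone, and that some reports are lost. Without a shared clock or counter, the geophone holds a list of measurements and a shorter list of labels. After $t$ vehicles, the correspondence is uncertain by about $\sqrt t$ positions. A measurement model would help to recover the correspondence, but the correspondence is needed to learn the model. We ask how much data it takes to break this circle, and whether several instructors can still pool their knowledge.

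### B. Prior Work

Methods that correct label noise, such as [1] and [2], assume paired data. Nonparametric estimation from unpaired data has been studied in settings where the order is also lost [3], [4]. For ordered sequences, Arribas-Gil, Gassiat, and Matias [5] proved consistency in certain parametric alignment models. Daskalakis and Roch [6] estimated evolutionary distances from correlations of block counts. Jeong and Pernice [7] distinguished a random subsequence from an independent string by optimizing block scores over coarse alignments, and [8] obtained information rates from block correlations on a grid of offsets. The alignment test below follows the ideas of [6]–[8]. In [5]–[8], the dependence between the sequences is known or finite-dimensional. We know of no earlier minimax rates for the nonparametric problem.

Two further ideas come from directed polymers. These are the second-moment calculation in terms of collisions of random walks [9], and the use of chains of observations in the marginal dimension [10], [11]. Searching over sets derived from a net goes back to Yatracos [12].

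### C. Contributions

Under the assumptions of Section II, the paper proves two theorems.

1) Theorem 8 gives the minimax risk for one full-rank instructor, jointly in the sample size, the instructor's skill, and the class separation. Its estimator does not know the separation. The main device is an estimate of the alignment that looks only backward in both lists, so that alignment errors contribute a martingale.

2) Theorem 10 gives the minimax risk for any fixed set of instructors that satisfies the rank condition of [1], and for any fixed set with mutually independent labels. When pairs of independent instructors are needed, the rate is $(\log n)^{-1/2}$ for every smoothness and dimension.

## II. Learning Problem Formulation

At each instant $t=1,\dots,n$, a state $X_t\in\{1,\dots,L\}$, $L\ge2$, is drawn with probabilities $\pi_x>0$. In state $x$, the student measures $Y_t\in[0,1]^d$ with unknown density $p_x$. Instructor $s\in\{1,\dots,M\}$ produces a label $Z_t^s$ from a finite alphabet with probabilities $P_s(z|x)$.

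*Assumption 1:* The instants are i.i.d., and the sensors are independent given the state. The prior and the matrices $P_s$ are known.

*Assumption 2:* Each label of instructor $s$ is delivered with known probability $q_s\in(0,1)$, independently of everything else. The student sees $Y_1,\dots,Y_n$ and the ordered lists $U_1^s,U_2^s,\dots$ of delivered labels.

*Assumption 3:* Each $p_x$ has $\beta$-Hölder norm at most $H$, where $\beta>0$ and $H>1$ are known. The class of these models $p=(p_x)$ is $\mathcal P$.

Write $\alpha=\beta/(2\beta+d)$ and
$$\|\hat p-p\|=\max_x\|\hat p_x-p_x\|_1,\qquad \Delta(p)=\max_{x,x'}\|p_x-p_{x'}\|_1,\qquad \mathcal R_n=\inf_{\hat p}\sup_{p\in\mathcal P}E\|\hat p-p\|.$$

Let $J_s(t)$ count the labels delivered by instructor $s$ up to instant $t$. These unobserved functions form the *alignment*. A measurement and a label from the same instant are *matched*. Given the alignment, the readings at different instants remain i.i.d.

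Positive constants $c,C$ depend only on the fixed quantities in Assumptions 1–3, and $n$ is large. In the analysis, the streams are continued beyond $n$. An estimator that finds a list too short outputs zero, which will happen with probability at most $e^{-cn}$. Standard tools (T1)–(T5) are stated in the Appendix.

## III. Technical Approach

Sections III-A to III-C treat one instructor and omit the index $s$. Section III-D treats several.

### A. Relation Between Densities and Correlations

Let $\nu(z)=\sum_x\pi_xP(z|x)$. An instructor of known *skill* $\lambda\in[n^{-1/5},1]$ has confusion matrix $\lambda P(z|x)+(1-\lambda)\nu(z)$. No constant depends on $\lambda$. Put
$$g_z=1_{\{z\}}-\nu(z),\qquad \bar p=\sum_x\pi_xp_x,\qquad \varphi_z=\lambda\sum_x\pi_xP(z|x)(p_x-\bar p). \tag{1}$$
Then $E[f(Y)g_z(Z)]=\int f\varphi_z$, and $\varphi_z/\lambda$ has Hölder norm at most $H$. Define $\rho=\max_z\|\varphi_z\|_1\le1$.

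If $P$ has rank $L$, then, as in [1], each $p_x-\bar p$ is a known linear combination of the functions $\varphi_z/\lambda$. In that case $\rho\asymp\lambda\Delta(p)$. The measurements alone estimate $\bar p$ at rate $n^{-\alpha}$, so the task is to estimate $\varphi_z$.

### B. Density Estimation Without Time Stamps

The constants $D,A,C_0,C_1$ will be chosen large, in this order.

*1) Alignment Test:* Fix $|f|\le1$, $g=g_z$, and a threshold $\tau\in(0,1]$. Let $w=\lceil C_0/\tau^2\rceil$ and $\ell=w^2$. Define the band statistic
$$B(i,j)=\frac1\ell\sum_{a=1}^{\ell}\ \sum_{k:\,|k-j-qa|\le Aw}f(Y_{i+a})\,g(U_k).$$
For $3r\ell\le i$, divide the $3r\ell$ instants ending at $i$ into *frames* $(i-3b\ell,\ i-3(b-1)\ell]$, $1\le b\le r$. A *track* is an integer sequence $x_0=0,x_1,\dots,x_r$ with $\sum_b|x_b-x_{b-1}|\le Dr$. Put
$$i_b=i-(3b-1)\ell,\qquad j_b=j-q(i-i_b)+wx_b.$$
The test $T(i,j,r)$ accepts if, for some track, there are at least $r/2$ indices $b$ with $B(i_b,j_b)>\tau$ whose bands use pairwise disjoint sets of label indices, all within $[1,j]$. The test reads no measurement after $i$ and no label after $j$.

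*2) Pilot Search:* Put $\delta=C_1(n\lambda^4)^{-\beta/(4\beta+d)}$ and $i_0=\lfloor n/5\rfloor$. Take an $L^1$ $\delta$-net of the Hölder ball with at most $\exp(C\delta^{-d/\beta})$ elements (T5). For the positivity set $\Omega$ of each element, let $f$ be $1_\Omega$ minus its average over $Y_1,\dots,Y_{i_0}$. For each such $f$, each $g_z$, and each threshold $\tau=2^a\lambda\delta\le1$, $a=0,1,\dots$, run
$$T(i_0,\lceil qi_0+rw/2\rceil,r),\qquad r=\lfloor i_0/(3\ell)\rfloor.$$
If no test accepts, output $\hat\varphi_z=0$. Otherwise, let $\tau_0$ be the largest accepted threshold and $(f_0,g_0)$ a pair accepted there. All later tests use this pair and $\tau=q\tau_0/6$, with the corresponding $w$ and $\ell$.

*3) Gated Estimator:* The *rows* are the intervals of measurement indices $(uw,(u+1)w]\subset(0.6n,0.7n]$. Let $m\asymp n$ be their total length. The *columns* are the intervals of label indices $(vw,(v+1)w]\subset(0.5qn,0.8qn]$. Put $r_*=\lceil3\log n\rceil$, and give each cell $(u,v)$ two gates:
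$$G_{uv}=1\{T(uw,vw,r)\text{ accepts for all }r\le r_*\},\qquad G'_{uv}=1\{T(uw,vw,r_*)\text{ accepts}\}.$$
For a bounded Hilbert-valued function $F$, let $\bar F$ be its average over the last tenth of the measurements. Define
$$\Sigma_G(F,g)=\sum_{u,v}G_{uv}\sum_{i\in\text{row }u}(F(Y_i)-\bar F)\sum_{j\in\text{column }v}g(U_j),$$
and define $\Sigma_{G'}$ likewise.

Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree $\lfloor\beta\rfloor$ on cubes of side $h$. Write its kernel as a map $y\mapsto K(y)\in L^2$. The projection is bounded on $L^1$ and $L^\infty$, its error on the Hölder ball is at most $Ch^\beta$, and $\|K(y)\|_2\le Ch^{-d/2}$. With $h\asymp(n\lambda^2\tau^2)^{-1/(2\beta+d)}$, set
$$\hat\varphi_z=\frac{\Sigma_{G'}(f_0,g_0)}{qm}\cdot\frac{\Sigma_G(K,g_z)}{\Sigma_G(f_0,g_0)}. \tag{2}$$
Replace this estimate by zero if it is undefined or its $L^1$ norm exceeds $200\tau/q^2$.

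The narrow gate $G$ misses an unknown fraction of the matched pairs, which cancels in the ratio. The noisier wide gate $G'$ is used to estimate only one scalar.

### C. Analysis

Let $\xi(t)=J(t)-qt$, and let $wo_b$ be the oscillation of $\xi$ over frame $b$, including both endpoints. Call the frame *regular* if $o_b\le A/2$. Call the alignment *calm* at $(i,r)$ if at least $3r/4$ frames are regular and $\sum_bo_b\le Dr/4$.

*Lemma 4:* The alignment is calm at $(i,r)$ with probability at least $1-e^{-2r}$. Suppose $|Ef(Y)|\le w^{-1/2}$, and let $\gamma=E[f(Y)g(Z)]$. Given the alignment, the following bounds hold.

(a) If $\gamma\ge3\tau/q$, the alignment is calm, and $-w\le j-J(i)\le rw$, then $T(i,j,r)$ rejects with probability at most $e^{-2r}$.

(b) If $\gamma\le\tau/2$, or if the alignment is calm and $|j-J(i)|>(A+2Dr)w$, then it accepts with probability at most $e^{-2r}$.

*Proof:* The $o_b$ are independent, and Hoeffding's maximal inequality gives $\Pr(o_b\ge a)\le2e^{-a^2/6}$. Chernoff bounds give the first claim for large $D$ and $A$.

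Condition on the alignment. A band containing $N\le\ell$ matched pairs has mean $\gamma N/\ell$. To bound its variance, split $f$ into $f-Ef$ and $Ef$. The first part gives $O(Aw\ell)$ bounded terms. Terms occupying different sets of instants are uncorrelated, and each set carries at most two terms. The second part is $Ef$ times a sum of $O(\ell)$ independent centered labels with coefficients $O(Aw)$. Hence $\operatorname{Var}B\le CA^2/w$. A band therefore deviates from its mean by $\tau/2$ or more with probability at most $\eta=CA^2/C_0$. Choose $C_0$ so that $\eta$ is small and $qw>3A$.

For (a), let $x_b$ be the integer nearest to $(\xi(i_b)-\xi(i)+J(i)-j)/w$. Its total variation is at most $2r+2\sum o_b\le Dr$, so it is a track. In a regular frame, the band contains all matched pairs of the middle third, and there are at least $q\ell/2$ of them. The band uses only labels of that frame, with indices at most $J(i)-w\le j$. These bands are independent and have means at least $3\tau/2$. Rejection requires at least $r/4$ of them to deviate, which has probability at most $2^r\eta^{r/4}$.

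For (b), every band has mean at most $\tau/2$. In the second case this holds because no band contains a matched pair: for $t=i_b+a$,
$$|J(t)-j_b-qa|\ge|J(i)-j|-|\xi(t)-\xi(i)|-w|x_b|>Aw.$$
Fix a track and an admissible set of at least $r/2$ bands. Each instant enters at most two of them, so by (T1) they all exceed $\tau$ with probability at most $\eta^{r/4}$. There are at most $2^{Dr}(\sum_{k\in\mathbb Z}2^{-|k|})^r=(3\cdot2^D)^r$ tracks and $2^r$ sets. A small $\eta$ completes the proof. ■

*Lemma 5:* Let $n_1=\lfloor0.3n\rfloor$. There is an event of probability at least $1-e^{-n^c}$, determined by the first $n_1$ instants, on which the pilot reads only those instants, (2) reads only later instants, and one of the following holds.

(a) No pilot test accepts, and $\rho\le C\lambda\delta$.

(b) The selected pair has correlation $\gamma_0\ge3\tau/q$, and $\lambda\delta\le6\tau/q\le\rho\le84\tau/q^2$.

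*Proof:* Every pilot test has
$$r\ge cn(\lambda\delta)^4=cC_1^{4+d/\beta}\delta^{-d/\beta}\ge n^c.$$
By Hoeffding's inequality, outside probability $e^{-n^c}$, every pilot function has $|Ef|\le(\lambda\delta)^{3/2}$ and every pilot test has $|\xi(i_0)|\le rw/3$. The first bound is below $w^{-1/2}$ for all widths used in either stage.

Apply Lemma 4 to each $\Omega$, $z$, threshold, and possible value of the centering constant that satisfies this bound. There are at most $i_0+1$ such values. For large $C_1$, a union bound shows that all tests with $\gamma\ge3\tau/q$ accept and all tests with $\gamma\le\tau/2$ reject, outside probability $e^{-n^c}$.

Here $\gamma=\int_\Omega\varphi_z\le\rho/2$. Some $\Omega$ and $z$ give $\gamma\ge\rho/2-\lambda\delta$, since the integral of $|\varphi_z|/\lambda$ over the set where its sign differs from that of its net approximant is at most $\delta$. Statements (a) and (b) follow from the maximality of $\tau_0$.

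Finally, require $0.25qn\le J(n_1)\le0.35qn$. The pilot reads labels only up to index $qn/4$, and the gates look back only $O(r_*\ell)=o(n)$ indices. This separates the two stages. ■

*Lemma 6:* Condition on the first $n_1$ instants, in case (b) of Lemma 5. Let $N$ and $N'$ count the matched pairs in cells with $G_{uv}=1$ and $G'_{uv}=1$, respectively. Then
$$E\big\|\Sigma_G(F,g_z)-N\,E[F(Y)g_z(Z)]\big\|^2\le C\|F\|_\infty^2\,nw. \tag{3}$$
The same holds for $G',N'$ with an extra factor $r_*^2$. Moreover,
$$\Pr(N<cn)\le Cr_*\ell/n,\qquad E|N'/(qm)-1|\le Cn^{-1/2}. \tag{4}$$

*Proof:* Take $\|F\|_\infty=1$. Put $v(u)=\lfloor J(uw)/w\rfloor$, and split the cells into diagonals $(u,v(u)+k)$, $|k|\le n$. Cells outside the columns have gate zero. Let $\theta_k$ be the largest probability that a gate on diagonal $k$ is open. Lemma 4(b), with $r$ proportional to $|k|$ and capped at $r_*$, gives $\theta_k\le Ce^{-c|k|}+2e^{-2r_*}$ for $G$. For $G'$, it gives $\theta_k\le2e^{-2r_*}$ when $|k|>Cr_*$. Thus $\sum_k\theta_k^{1/6}$ is at most $C$ for $G$ and at most $Cr_*$ for $G'$.

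Fix $k$, write $G_u$ for the gate in row $u$, and first center $F$ by its true mean. Given the alignment, reveal the instants in order. Assign each summand $G_u(F(Y_i)-EF)g_z(U_j)$ to the later of its two instants. The gate reads only measurements before $i$ and labels before $j$, so it is known before that instant. An unmatched summand therefore has conditional mean zero, and a matched one has conditional mean $G_uE[Fg_z]$. Subtracting these means leaves a martingale.

Let $\Phi_u$ and $\Psi_u$ be the largest norms of the partial sums of $F-EF$ in row $u$ and of $g_z$ in column $v(u)+k$. Both have $L^6$ norm at most $C\sqrt w$, by (T3). Let $m_u$ count the rows $u'$ with $v(u')=v(u)$. It has bounded third moment, since $m_u>2a+1$ requires fewer than $w$ deliveries in the $aw$ instants on one side of $uw$.

At each instant, the new measurement multiplies one partial column sum. The new label multiplies one partial row sum for each row that shares its column. The squared martingale increments therefore sum to at most
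$$Cw\sum_uG_u\,(1+\Psi_u^2+m_u\Phi_u^2).$$
By Hölder's inequality, this has mean at most $Cnw\theta_k^{1/3}$. Using $\bar F$ in place of $EF$ adds a term whose $L^2$ norm is at most $Cn^{-1/2}\cdot n\cdot\sqrt w\,\theta_k^{1/6}$. Minkowski's inequality over $k$ proves (3) and its analog for $G'$.

Outside probability $e^{-cn}$, every label delivered during the rows lies in a column. A cell containing a matched pair has $|vw-J(uw)|<w$. By Lemma 4(a), all such cells have $G'_{uv}=1$ outside probability $O(1/n)$. Then $N'$ equals a $\mathrm{Bin}(m,q)$ variable, which proves the second bound in (4).

Let $N_0$ count the deliveries in rows $u$ that are calm at $(uw,r)$ for all $r\le r_*$. Calmness depends only on earlier deliveries, and $\sum_re^{-2r}<1/6$. Hence $EN_0\ge5qm/6$. Lemma 4(a) also gives $E[N\mid\text{alignment}]\ge5N_0/6$, apart from the exponentially unlikely alignments excluded above. Both $N_0$ and, given the alignment, $N$ are sums of at most $n$ indicators, with each instant influencing at most $Cr_*\ell$ of them. Their variances are at most $Cr_*\ell n$ by (T2). Chebyshev's inequality finishes the proof. ■

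*Proposition 7:* For any single instructor, of any rank,
$$E\|\hat\varphi_z-\varphi_z\|_1\le C\min\{\rho,\ \lambda(n\lambda^2\rho^2)^{-\alpha}\}+C/n.$$

*Proof:* The two terms in the minimum cross at $\rho\asymp\lambda\delta$. The estimator is bounded, so the failure event in Lemma 5 contributes $O(1/n)$. Case (a) is immediate.

In case (b), put $\zeta=r_*\sqrt{w/n}$. On $\{N\ge cn\}$, formula (2) reads
$$\frac{\gamma_0+e_1}{\gamma_0+e_2}\,(\Pi\varphi_z+e_3).$$
By Lemma 6, the expectations of $|e_1|$ and $|e_2|$ on this event are at most $C\zeta$, and that of $\|e_3\|_1$ is at most $Ch^{-d/2}\sqrt{w/n}$.

Recall that $\gamma_0\asymp\tau\asymp\rho\asymp w^{-1/2}$. The probability that $N<cn$ or $\max(|e_1|,|e_2|)>\gamma_0/2$ is at most $C\zeta/\tau$. Truncation never increases the error and keeps it below $C\tau$. Since $\|\Pi\varphi_z\|_1\le C\gamma_0$, the risk is at most
$$C\big(\zeta+h^{-d/2}\sqrt{w/n}+\lambda h^\beta\big).$$
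We have $h^{-1}\ge n^c$, so the second term dominates the first. The choice of $h$ makes the last two terms of order $\lambda(n\lambda^2\rho^2)^{-\alpha}$. ■

*Theorem 8 (Main Result):* Suppose Assumptions 1–3 hold with one instructor, $P$ has rank $L$, and $n^{-1/5}\le\lambda\le1$. Define
$$\psi(\Delta)=n^{-\alpha}+\min\{\Delta,\ (n\lambda^4\Delta^2)^{-\alpha}\}.$$

(a) A single estimator satisfies $E\|\hat p-p\|\le C\psi(\Delta(p))$ for all $p\in\mathcal P$.

(b) For $0<\Delta\le c$, every estimator has risk at least $c\psi(\Delta)$ at some $p\in\mathcal P$ with $\Delta\le\Delta(p)\le2\Delta$.

Consequently, $\mathcal R_n\asymp(n\lambda^4)^{-\beta/(4\beta+d)}$.

*Proof:* Part (a) follows from Proposition 7 and Section III-A. The last assertion follows by maximizing $\psi$. We prove (b) without using the rank condition.

Fix $v\ne0$ with $|v_x|\le1$ and $\sum\pi_xv_x=0$. Then $E[v_X|Z=z]=\lambda g(z)$, where $g$ is centered and $|g|\le1$. Fix a smooth $\chi_0$ of integral zero, supported in the left half of the cube, with $\max|v_x-v_{x'}|\,\|\chi_0\|_1=1$. For $\varepsilon\le c\Delta$, take the perturbations $\chi$ of (T5), supported in the right half, and put
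$$p_x=1+v_x(\Delta\chi_0+\chi).$$
These $\exp(c\varepsilon^{-d/\beta})$ models lie in the required class and are $c\varepsilon$ apart. We bound their Kullback–Leibler divergence from the model $\chi=0$.

Cut time into sessions of $k=\lfloor c_0(\lambda\Delta)^{-4}\rfloor$ instants, the last possibly shorter, and reveal the number of labels delivered in each. The sessions are then independent experiments. In one session, let $Q$ be the law under $p_x\equiv1$. For an alignment $\mathcal A$, let $g_t^{\mathcal A}$ be $g$ of the label assigned to $t$, or zero if there is none. The likelihood ratio of the model $\chi=0$ with respect to $Q$ is
$$\Lambda_0=E_{\mathcal A}W_{\mathcal A},\qquad W_{\mathcal A}=\prod_t\big(1+\lambda\Delta\chi_0(Y_t)g_t^{\mathcal A}\big),$$
where $\mathcal A$ is uniform given the number of labels. Because the supports are disjoint, the likelihood ratio $\Lambda_\chi$ of the perturbed model is $E_{\mathcal A}[W_{\mathcal A}\prod_t(1+\lambda\chi(Y_t)g_t^{\mathcal A})]$.

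Let $I$ be the set of instants with $Y_t$ in the right half. Let $\langle\cdot\rangle$ average over independent $\mathcal A,\mathcal A'$, each weighted by $W/\Lambda_0$. Put
$$O=\sum_{t\in I}g_t^{\mathcal A}g_t^{\mathcal A'},\qquad R(\sigma)=\prod_{t\in I}(1+\sigma g_t^{\mathcal A}g_t^{\mathcal A'}).$$
Given $I$, the weights do not depend on $(Y_t)_{t\in I}$. Integrating these variables gives
$$E_Q[\Lambda_\chi^2/\Lambda_0]=E_Q[\Lambda_0\langle R(\sigma)\rangle]\le E_Q[\Lambda_0\langle e^{\sigma O}\rangle],\qquad \sigma=2\lambda^2\|\chi\|_2^2\le\lambda^2\varepsilon^2. \tag{5}$$

Now take a comparison perturbation $\chi'$ of integral zero, equal to $\pm\Delta$ on the right half and zero elsewhere. Put $\sigma_0=\lambda^2\Delta^2$. For small $c_0$, the same integration and Lemma 11 give
$$E_Q[\Lambda_0^2\langle R(\sigma_0)\rangle]=E_Q\Lambda_{\chi'}^2\le2.$$
Since $\sigma_0^2k\le1$, we have $e^{\sigma_0O}\le eR(\sigma_0)$. Two applications of Cauchy–Schwarz yield
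$$E_Q[\Lambda_0\langle e^{\sigma_0O/2}\rangle]\le\big(E_Q[\Lambda_0^2\langle e^{\sigma_0O}\rangle]\big)^{1/2}\le e.$$
The functional $E_Q[\Lambda_0\langle\cdot\rangle]$ is a probability average. By Jensen's inequality, (5) is at most $e^{2\sigma/\sigma_0}$. The divergence in one session is at most the logarithm of (5), hence at most $2\varepsilon^2/\Delta^2$. The total is at most
$$2(1+n/k)\,\varepsilon^2/\Delta^2\le1+Cn\lambda^4\Delta^2\varepsilon^2.$$
Fano's inequality [13] applies with $\varepsilon=c\min\{\Delta,(n\lambda^4\Delta^2)^{-\alpha}\}$.

For the term $n^{-\alpha}$, use $p_x=1+v_x\Delta\chi_0+\chi$. Even with the states revealed, the divergence is at most $n\varepsilon^2$. Fano's inequality now applies with $\varepsilon=cn^{-\alpha}$. ■

*Remark 9 (Cost of the Missing Clock):* With time stamps, kernel estimation of (1) gives risk $O((n\lambda^2)^{-\alpha})$. Without them, in the range of Theorem 8 and for errors well below $\Delta$, the effective sample size is $n\lambda^4\Delta^2$. The sample complexity relative to an oracle, as defined in [1], is therefore of order $\lambda^{-4}\Delta^{-2}$.

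### D. Multiple Instructors

Fix $M$ instructors and take $\lambda=1$. Their *order* $\kappa$ is the least $k$ for which the functions
$$x\mapsto\prod_{s\in S}P_s(z_s|x),\qquad |S|\le k,$$
span $\mathbb R^L$, with $\kappa=\infty$ if there is no such $k$. The rank condition of [1] is $\kappa=1$. With time stamps, every finite order permits the rate $n^{-\alpha}$, because the tuple of labels can be treated as one label.

*Theorem 10:* Suppose Assumptions 1–3 hold. If $\kappa=1$, then $\mathcal R_n\asymp n^{-\beta/(4\beta+d)}$. If $Z^1,\dots,Z^M$ are mutually independent (unconditionally), then
$$\mathcal R_n\asymp\begin{cases}n^{-\beta/(4\beta+d)},&\kappa=1,\\ (\log n)^{-1/2},&\kappa=2,\\ 1,&\kappa\ge3.\end{cases}$$

*Proof:* If $\kappa=1$, each $p_x$ is a known combination of $\bar p$ and the functions (1) of the individual instructors. Proposition 7 gives the upper bound. For the lower bound, reveal how the lists interleave and which labels are simultaneous. This leaves one instructor, with tuples as labels and delivery probability $1-\prod_s(1-q_s)<1$. The proof of Theorem 8(b) applies to it.

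Now let the labels be independent, and suppose $\kappa\ge k$, where $k\in\{2,3\}$. Choose $v\ne0$, $|v_x|\le1$, orthogonal in $L^2(\pi)$ to all the above products with $|S|<k$. Then $g(z)=E[v_X|Z=z]$ is orthogonal to all functions of fewer than $k$ labels. Compare $p_x\equiv1$ with $p_x=1+\varepsilon v_x\chi_0$. By Lemma 11, the two experiments are within total variation $1/2$ for $\varepsilon=c(\log n)^{-1/2}$ when $k=2$, and for $\varepsilon=c$ when $k=3$. Le Cam's two-point bound [13] gives both lower bounds.

It remains to prove the upper bound for $\kappa=2$. Fix two instructors, numbered 1 and 2, and centered functions $g_1,g_2$ of their labels, bounded by one. Define $\varphi$ by
$$\gamma(f)=E[f(Y)g_1(Z^1)g_2(Z^2)]=\int f\varphi.$$
Each $p_x$ is a known combination of $\bar p$, functions of type (1), and finitely many such $\varphi$. It suffices to estimate $\varphi$ within $O(\varepsilon)$, where $\varepsilon=(\log n)^{-1/2}$.

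Put $u=\lceil n^{1/10}\rceil$. For positive integers $t,j,l$, let
$$V(t,j,l)=t^{-1}\,1\{t\le u,\ |j-q_1t|\le\sqrt t,\ |l-q_2t|\le\sqrt t\},$$
and let $V=0$ elsewhere. Then $\sum V\le Cu$ and $\sum V^2\le C\log n$.

*Step 1: One coefficient.* For fixed $|f|\le1$, consider
$$T_f=\sum_{t,j,l}V(t,j,l)(f(Y_t)-Ef)\,g_1(U_j^1)\,g_2(U_l^2).$$
Given the alignment, its mean is $\gamma(f)S_1$, where $S_1=\sum_{t\le u}t^{-1}1_{E_t}$. Here $E_t$ is the event that both instructors deliver at $t$ and $|J_s(t)-q_st|\le\sqrt t$ for $s=1,2$.

Chebyshev's inequality gives $\Pr(E_t)\ge q_1^2q_2^2$, so the known number $\mu=ES_1$ is of order $\log n$. Shifting a $\mathrm{Bin}(t,q_s)$ law by $a$ changes it by at most $C|a|/\sqrt{1+t}$ in total variation. It follows that $|\operatorname{Cov}(1_{E_t},1_{E_{t'}})|\le C\sqrt{t/t'}$ for $t\le t'$, and hence $\operatorname{Var}S_1\le C\log n$.

The conditional variance of $T_f$ is also at most $C\log n$, for every alignment. To see this, group the factors of each summand by instant and center each group. Fully centered terms on different sets of instants are uncorrelated, and each set carries boundedly many terms. They contribute at most $C\sum V^2$. The remaining nonconstant terms arise when two readings share an instant and are replaced by their mean product. These terms are linear in the third reading. At index $j$, its coefficient is $O(j^{-1/2})$, since there are $O(\sqrt j)$ compatible pairs, each of weight $O(1/j)$. They too contribute $O(\log n)$.

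Thus $T_f/\mu$ estimates $\gamma(f)$ within $O(\varepsilon)$. Replacing $Ef$ by the average over the first quarter of the measurements adds only $O(un^{-1/2})$. Call the resulting estimate $\hat\gamma(f)$.

*Step 2: A detector.* Add an independent random sign to every $f(Y_i)$, $g_1(U_j^1)$, and $g_2(U_l^2)$, and call the results *letters*. For $\mathbf x=(i,j,l)$, let $\omega_{\mathbf x}$ be the product of the three letters. With $m=\lceil\theta\log n\rceil$, where $\theta>0$ will be small, define
$$\Xi_f(\mathbf x_0)=\sum_{\mathbf x_1,\dots,\mathbf x_m}\ \prod_{a=1}^mV(\mathbf x_a-\mathbf x_{a-1})\,\omega_{\mathbf x_a}.$$

Call $f$ *null* if $Ef=E[fg_1]=E[fg_2]=\gamma(f)=0$. Since $E[g_1g_2]=0$, every nonempty product of distinct letters from one instant then has mean zero. Given the alignment, monomials occupying different sets of instants are orthogonal. Each set has at most $3m$ elements and carries at most $8^{3m}$ monomials, because a chain increases strictly in every coordinate. Hence, for null $f$ with $|f|\le1$,
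$$E[\Xi_f(\mathbf x_0)^2\mid\text{alignment}]\le(C_2\log n)^m. \tag{6}$$
Put $\Theta=n^2(C_2\log n)^{m/2}$.

Next take any $|f|\le1$, and start at a true point $\mathbf x_0=(t,J_1(t),J_2(t))$. A monomial has nonzero conditional mean only if each of its labels shares an instant with one of its measurements. There are $m$ letters of each kind, so all of them must form matched triples, in order. The conditional mean is therefore $\gamma(f)^mS_m$, where $S_m$ is the total weight of chains of matched triples. Independence of increments gives $ES_m=\mu^m$, while $0\le S_m\le(1+\log u)^m$. Thus $\Pr(S_m\ge\mu^m/2)\ge c^m$.

The added signs ensure that every multilinear polynomial in the letters of one instant has supremum at most $C$ times its $L^2$ norm. Indeed, averaging its square over the signs gives the sum of squared coefficients of a bounded translate of that polynomial. Apply (T4) given the alignment, and use that the $L^2$ norm dominates the absolute mean. We obtain
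$$\Pr\big(|\Xi_f(\mathbf x_0)|\ge(|\gamma(f)|\mu)^m/4\big)\ge c^m.$$
Choose $\theta$ small and then $C_3$ large. This gives
$$|\gamma(f)|\ge C_3\varepsilon\quad\Longrightarrow\quad\Pr(|\Xi_f(\mathbf x_0)|\ge3\Theta)\ge2n^{-1/10}. \tag{7}$$

*Step 3: Uniformity.* Place $\lceil n^{1/5}\rceil$ evenly spaced intervals of length $\lceil n^{3/5}\rceil$ in $(n/2,3n/4]$. For each interval, maximize $|\Xi_f(i,j,l)|$ over $i$ in it and $|j-q_1i|,|l-q_2i|\le n^{3/5}$. Let $\operatorname{Med}(f)$ be a median of these maxima.

Outside probability $e^{-n^c}$, we have $|J_s(t)-q_st|\le n^{3/5}$ for all $t\le n$. On this event, different intervals read disjoint instants, none of which is read in Step 1. Each interval has at most $n^2$ starting points. For a fixed null $f$, (6) therefore gives $\operatorname{Med}(f)\le\Theta$ outside probability $e^{-n^c}$.

If $|\gamma(f)|\ge C_3\varepsilon$, cut each interval into windows of $\lceil n^{1/5}\rceil$ instants. Consider the event that a window contains at least $2mu$ labels of each instructor and that $|\Xi_f|\ge3\Theta$ at its true starting point. This event depends only on the window and has probability at least $n^{-1/10}$, by (7). Each interval contains at least $n^{2/5}/2$ windows. Hence $\operatorname{Med}(f)\ge3\Theta$ outside probability $e^{-n^c}$.

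Let $\mathcal H$ be the range of $\Pi$ for $h\asymp\varepsilon^{1/\beta}$, with the supremum norm. Its dimension is a power of $\log n$. On its unit ball, $\operatorname{Med}$ is Lipschitz with constant at most $m(Cu)^m$. Take nets of mesh $e^{-(\log n)^3}$ in the null part of this ball and in the part where $|\gamma(f)|\ge C_3\varepsilon$. They have $\exp((\log n)^C)$ points. A union bound shows that, outside probability $e^{-n^c}$, $\operatorname{Med}\le2\Theta$ throughout the first part and $\operatorname{Med}>2\Theta$ throughout the second.

*Step 4: Reduction to four coefficients.* Select a subspace $\mathcal W\subset\mathcal H$ of codimension at most four on whose unit ball $\operatorname{Med}\le2\Theta$. On the event of Step 3, the null functions form one such subspace. Every such subspace satisfies $|\gamma(f)|\le C_3\varepsilon\|f\|_\infty$ for $f\in\mathcal W$.

Lifting an Auerbach basis of $\mathcal H/\mathcal W$ gives at most four unit vectors $e_a$ and unit functionals $e_a^*$ with $f-\sum_ae_a^*(f)e_a\in\mathcal W$. Define $\hat\varphi\in\mathcal H$ by $\int f\hat\varphi=\sum_ae_a^*(f)\hat\gamma(e_a)$ for $f\in\mathcal H$. Then
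$$\Big|\int f(\hat\varphi-\varphi)\Big|\le\Big(5C_3\varepsilon+\sum_a|\hat\gamma(e_a)-\gamma(e_a)|\Big)\|f\|_\infty,\qquad f\in\mathcal H.$$
Given an alignment as in Step 3, the $e_a$ are independent of the readings used in Step 1. The sum therefore has expectation at most $C\varepsilon+4E|S_1/\mu-1|=O(\varepsilon)$. Since $\Pi$ is bounded on $L^\infty$, duality bounds $\|\hat\varphi-\Pi\varphi\|_1$ by $C$ times the bracket. Also $\|\Pi\varphi-\varphi\|_1\le C\varepsilon$. Output zero if no subspace qualifies or if $\|\hat\varphi\|_1>2$. The exceptional events then contribute $o(\varepsilon)$. ■

## IV. Examples and Discussion

Consider two equally likely states and an instructor that errs with probability $(1-\lambda)/2$. For well-separated classes, inverting the label noise costs a factor $\lambda^{-2}$ in sample size. Theorem 8 shows that the missing clock costs the same factor again. Informally, a correlation $\rho$ locates the alignment within $\rho^{-2}$ positions, and each label is diluted over that many measurements.

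Next let the state consist of $M$ independent binary attributes, with instructor $s$ reporting attribute $s$ without error. The labels are independent and $\kappa=M$. With time stamps, these instructors reveal the state at a fixed fraction of the instants. Without time stamps, the minimax risk is polynomially small for $M=1$, of order $(\log n)^{-1/2}$ for $M=2$, and bounded away from zero for $M\ge3$. The hard models respond weakly to the parity of the attributes. The three cases reflect the expected number of collisions of two random walks in one, two, and at least three dimensions, as for directed polymers [9]–[11].

## V. Summary and Conclusion

Under Assumptions 1–3, instructors that satisfy the rank condition of [1] can train a new sensor without a common clock, at the optimal rate $n^{-\beta/(4\beta+d)}$. Instructors with mutually independent labels can do so with vanishing worst-case error exactly when their order is at most two. The following questions are not resolved here.

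1) *Dependent Instructors:* When $\kappa\ge2$, dependent instructors may be able to align their lists with one another. Theorem 10 does not cover this case.

2) *Computation:* The estimators search large families of functions. It is not shown that a polynomial-time or one-pass estimator attains the same rates.

3) *Informative Silence:* Assumption 2 excludes instructors whose decision to abstain depends on the state.

## Appendix

The following standard facts concern functions of independent random variables and Hölder classes.

(T1) If each variable influences at most two of the events $E_b$, then $\Pr(\bigcap_bE_b)\le\prod_b\Pr(E_b)^{1/2}$ [14].

(T2) If each variable influences at most $k$ of the functions $F_b$, then $\operatorname{Var}\sum F_b\le k\sum\operatorname{Var}F_b$. This follows from Cauchy–Schwarz in each component of the Hoeffding decomposition.

(T3) For $w$ independent centered Hilbert-valued variables bounded by one, the maximal norm of the partial sums has $L^6$ norm at most $C\sqrt w$ [15].

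(T4) For each variable, fix a space of functions that contains the constants and satisfies $\|\cdot\|_\infty\le C\|\cdot\|_2$. If $\Xi$ is a sum of products of at most $k$ factors from distinct spaces, then $\|\Xi\|_4\le C'^k\|\Xi\|_2$, by hypercontractivity [16]. The Paley–Zygmund inequality then gives $\Pr(|\Xi|\ge\|\Xi\|_2/2)\ge c^k$.

(T5) A Hölder ball has a $\delta$-net of size $\exp(C\delta^{-d/\beta})$ [17]. For small $\varepsilon$, there are $\exp(c\varepsilon^{-d/\beta})$ functions supported in half of the cube, with integral zero, supremum at most $\varepsilon$, Hölder norm at most $(H-1)/2$, and mutual $L^1$ distances at least $c\varepsilon$. They are sums of disjoint bumps with Varshamov–Gilbert signs [13].

*Lemma 11:* Let the labels be mutually independent. Suppose that $(Y,Z^1,\dots,Z^M)$ has density $1+\phi(y)g(z)$ relative to the product of the uniform law and the label laws. Assume $\int\phi=0$, $|\phi|\le1/2$, $|g|\le1$, and that $g$ is orthogonal to all functions of fewer than $k\ge1$ labels. Let $\Lambda$ be the likelihood ratio of the data from $m$ instants with respect to their law $Q$ for $\phi=0$. Put
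$$\sigma=\|\phi\|_2^2,\qquad \Gamma=\sum_{t=0}^m(1+t)^{-k/2}.$$
If $\sigma\Gamma\le c$, then $E_Q\Lambda^2\le1+C\sigma\Gamma$.

*Proof:* Write the Hoeffding decomposition $g=\sum_{|S|\ge k}g_S$. Each $g_S$ is centered in each of its arguments, and $\|g_S\|_2\le1$. For an alignment $\mathcal A$, let $g_{S,t}^{\mathcal A}$ be $g_S$ of the labels assigned to $t$ if all instructors in $S$ deliver at $t$, and zero otherwise. Put $g_t^{\mathcal A}=\sum_Sg_{S,t}^{\mathcal A}$. This is a conditional expectation of $g$, so it is bounded by one.

Condition on the list lengths $m_s$. The instructors' alignments are then independent and uniform, and $\Lambda=E_{\mathcal A}\prod_t(1+\phi(Y_t)g_t^{\mathcal A})$. Orthogonality in the measurements and Cauchy–Schwarz give
$$E_Q\Lambda^2\le1+\sum_{r\ge1}(2^M\sigma)^r\sum_{t_1<\dots<t_r}\ \sum_{S_1,\dots,S_r}E_Q\Big(E_{\mathcal A}\prod_ag_{S_a,t_a}^{\mathcal A}\Big)^2.$$
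Expand the square with two alignments. A term vanishes unless both products use the same labels. Since alignments preserve order, the last expectation is at most
$$\Pr\big(J_s(t_a)=J_s'(t_a)\text{ for all }a\text{ and }s\in S_a\big). \tag{8}$$

Suppose first that $m_s/m\in[q_s/2,(1+q_s)/2]$ for all $s$. View alignment $s$ as a Bernoulli$(m_s/m)$ sequence conditioned on its sum. If its constrained times cut $[0,m]$ into gaps $l_0,l_1,\dots$, the standard bounds on binomial probabilities bound its factor in (8) by
$$C\sqrt m\,\prod_aC(1+l_a)^{-1/2}.$$
The full list $t_1,\dots,t_r$ has a longest gap, of length at least $m/(r+1)$. The gap of instructor $s$ that contains it cancels $\sqrt m$ at a cost of $\sqrt{r+1}$.

Associate with each $t_a$ the adjacent gap of the full list on the side away from the longest gap, and call its length $d_a$. Each remaining gap of instructor $s$ corresponds in the same way to one $t_a$ with $s\in S_a$, and has length at least $d_a$. Since $|S_a|\ge k$, (8) is at most $C^r\prod_a(1+d_a)^{-k/2}$. The position of the longest gap and the numbers $d_a$ determine the times. Summing gives
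$$E_Q\Lambda^2\le1+\sum_{r\ge1}(C\sigma\Gamma)^r.$$

The other list lengths have probability at most $Ce^{-cm}$ and conditional second moment at most $(1+\sigma)^m$. For small $\sigma$, they add at most $Ce^{-cm}((1+\sigma)^m-1)\le C\sigma$. ■
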